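# Erase and Test: A Short Proof of the Doubly Exponential Gap Between Attention and Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can one unmasked layer make a transformer so costly to replace by a recurrent model? Anonymous (2026) proved that unique hard-attention transformers with mixed masks are doubly exponentially more succinct than finite-state recurrent recognizers, and that doubly exponential size always suffices. We give a short, self-contained proof of both bounds. For the lower bound, the end of the input names strings to erase, and the transformer tests whether two separators become adjacent. This takes a shift register and three retrievals, with no syntax check, counter, or ReLU. The network has size $O(n^3)$ and forces $2^{2^n}$ recurrent state bits. For the upper bound, an automaton guesses the activations and checks them against their first and last occurrences on either side, so no translation into temporal logic is needed.

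## 1 Introduction

A recurrent recognizer reads a prefix once, before it knows the suffix. With an unmasked layer, a transformer can let the suffix alter every position of the prefix and then examine the altered prefix. Anonymous (2026, Theorem 3.2) showed that, for unique hard-attention transformers (UHATs), the worst-case cost of exact recurrent replacement is doubly exponential. We give a simpler proof of that theorem.

The alteration we use is erasure. Consider the word

```
00$  01# 10#  00$  01# 11#  00$      10# 10$
```

Its prefix lists the sets $\{01,10\}$ and $\{01,11\}$ between separators. Keep every dollar sign, and keep a hash only if the string before it also occurs somewhere before a dollar sign. Erasing everything else leaves `$#$$#$`. Two dollar signs are now adjacent because the suffix names no member of the second set. The suffix can thus ask about a whole set of strings, and there are doubly exponentially many such sets.

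### 1.1 Related work

Bergsträßer et al. (2026) proved a single-exponential gap between UHATs and recurrent networks, and translated UHATs into linear temporal logic (LTL) at exponential cost. The proof of Anonymous (2026) is, to our knowledge, the only earlier proof of the doubly exponential gap. Its lower bound builds a recognizer for a dictionary of addressed blocks, including a complete syntax check. Its upper bound imports the LTL translation and applies a tableau construction.

We reuse several ideas and prove each in the form needed. Counting the lists that may precede a query is classical (Chandra et al., 1981; Kupferman & Vardi, 2005). Querying exponentially long records through one unmasked retrieval between causal stages is due to Anonymous (2026). So is the use of first- and last-occurrence summaries for unmasked and causal networks; the underlying equivalence on words goes back to Kimura (1958). Appendix H of Anonymous (2026) also observes, for a different family, that correctness on the hard inputs suffices. Equality scores and the polynomial bound on activation precision appear in Bergsträßer et al. (2026, Lemma 9 and Proposition 12), and our Lemma 3.3 follows the calculation in Anonymous (2026, Appendix A). Checking a position against a left and a right summary is the idea behind bimachines (Schützenberger, 1961). Strobl et al. (2025) relate hard attention to the associated rational transductions.

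### 1.2 Summary of results

Section 3 contains the whole proof, and Table 1 compares it with the original. Two steps are new.

- **An erasure witness (Sections 3.1–3.2).** Records are unordered sets, so there are no addresses to check. Each position can attend to itself, so the lookup always finds an exact match and needs no failure test.
- **A direct automaton (Section 3.3).** Keeping occurrence summaries on both sides of a position handles all masks and both tie rules at once.

Section 4 derives the unmasked and causal regimes with the same tools. Appendix A shows that the original dictionary language can also serve as the witness, so no part of the original theorem is lost. Appendix B reduces our witness to linear size. Section 3 depends on none of these additions.

**Table 1:** The two proofs.

| | Anonymous (2026) | This paper |
|---|---|---|
| Syntax check | address counter, seven violation flags, terminal guard | none |
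| Witness network | shifts, six selections with defaults, $O(n^2)$ Boolean gates | shifts and three retrievals |
| Witness size | $O(n^6\log(n+2))$ | $O(n^3)$, or $O(n)$ by Appendix B |
| Upper bound | UHAT → LTL (imported) → NFA → RNN | UHAT → NFA → RNN |

## 2 Models and replacement cost

We use the models of Anonymous (2026). Inputs are nonempty words $w=w_1\cdots w_L$ over a finite alphabet $\Sigma$. Two recognizers are *equivalent* if they accept the same inputs. The empty word is $\varepsilon$, and $[P]$ is 1 if $P$ holds and 0 otherwise.

### 2.1 Unique hard-attention transformers

A UHAT starts with a rational vector $\mathrm{emb}(w_i)$ at each position $i$ and applies a fixed sequence of operations. A position-wise operation is an affine map or a coordinate-wise ReLU. An attention operation, or *retrieval*, has affine maps $A,B,C$, a mask, and a tie rule.

The masks $\mathsf{Past}$, $\mathsf{All}$, and $\mathsf{Future}$ make position $j$ eligible for $i$ when $j<i$, always, and when $j>i$, respectively. Among eligible positions, $i$ selects the leftmost or rightmost maximizer $j$ of the score $\langle A(v_i),B(v_j)\rangle$, as the tie rule prescribes. It replaces $v_i$ by $C(v_i,v_j)$, or by $C(v_i,0)$ if no position is eligible. The input is accepted if a fixed affine function of the final vector at position $L$ is positive. Arithmetic is exact, and positions are not encoded.

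The class $\mathsf{UHAT}_M$ allows all masks, $\mathsf{UHAT}_C$ only $\mathsf{Past}$, and $\mathsf{UHAT}_0$ only $\mathsf{All}$. The size $|T|$ is the bit length of a listing of the alphabet, the architecture, and all parameters. Matrices are dense, and numerators and denominators are written in binary.

### 2.2 Recurrent recognizers

An RNN $R$ has a state of $b(R)$ bits, an initial state, a Boolean circuit that updates the state on each symbol, and a Boolean circuit that decides acceptance from the last state. Its size $|R|$ includes the initial state and both circuits, so $|R|\ge b(R)$.

Anonymous (2026) groups the state into $D$ coordinates of $p$ bits each. The grouping does not matter here: our lower bounds only count states, and our upper bounds take $p=1$.

## 3 A doubly exponential gap from erasure

**Definition 3.1 (Erasure language).** Let $n\ge1$, $k=n+2$, and $\Sigma=\{0,1,\#,\$\}$. The *window* of position $i$ is the word formed by the $k$ symbols before it, or by all earlier symbols if $i\le k$. A position is *live* if it has the same window as some position carrying $\$$. In particular, every $\$$ is live. A word belongs to $E_n$ if the symbols at its live positions $i<L$, read in order, contain two adjacent dollar signs.

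**Theorem 3.2 (Mixed-mask gap).**

1. *The language $E_n$ is recognized by a UHAT $T_n$ of size $O(n^3)$ with mask sequence $\mathsf{Past}^{\,n+2}\,\mathsf{All}\,\mathsf{Past}^{\,2}$. Every equivalent RNN satisfies $|R|\ge b(R)\ge 2^{2^n}$.*
2. *Every $T\in\mathsf{UHAT}_M$ has an equivalent RNN of size $2^{2^{\mathrm{poly}(|T|)}}$.*

In the terminology of Anonymous (2026), part 1 says that $\mathsf{UHAT}_M$ is doubly exponentially more succinct than RNNs. Part 2 is the matching bounded expansion.

### 3.1 A shift register and three retrievals

Every retrieval below breaks ties to the right and preserves the coordinates already computed.

**Windows (causal).** The embedding writes the one-hot code of $w_i$ into slot 0. For $t=1,\dots,k$, a $\mathsf{Past}$ retrieval with constant score selects position $i-1$ and copies its slot $t-1$ into slot $t$. Slot $t$ then holds the code of $w_{i-t}$, or zero if $i\le t$. Let $z_i\in\{0,1\}^{4k}$ consist of slots $1,\dots,k$. Then $z_i=z_j$ exactly when $i$ and $j$ have the same window. Put $d_i=[w_i=\$]$.

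The rest of the network is as follows, where $j$ in the last column is the selected position.

| Mask | Score of $j$ at $i$ | New coordinate |
|---|---|---|
| $\mathsf{All}$ | $\langle 4z_i-2\cdot\mathbf 1,\ z_j\rangle+d_j$ | $f_i=d_j$ |
| $\mathsf{Past}$ | $f_j$ | $g_i=d_i+d_j$ |
| $\mathsf{Past}$ | $g_j$ | $h_i=g_j$ |

The network accepts if $h_L>1$.

**Liveness (unmasked).** Since $z_j$ is Boolean, the first score equals

$$2\|z_i\|^2-2\|z_i-z_j\|^2+d_j. \tag{1}$$

Every $j$ with $z_j=z_i$ outscores every other position, and $j=i$ is such a position. Among these positions a $\$$ is preferred. Hence $f_i=[i\text{ is live}]$.

**Adjacency (causal).** The second retrieval selects the latest live position before $i$, if there is one. Otherwise no $\$$ precedes $i$, and the copied value is 0. So $g_i\in\{0,1,2\}$ equals 2 exactly when $i$ and the preceding live position both carry $\$$. The third retrieval gives $h_L=\max_{j<L}g_j$, or 0 if $L=1$. The network therefore recognizes $E_n$.

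There are $k+3$ operations of width $O(k)$, and all parameters are bounded integers. Thus $|T_n|=O(n^3)$.

### 3.2 The recurrent lower bound

Let $U=\{0,1\}^k\setminus\{0^k\}$, and fix $2^n$ disjoint pairs of strings in $U$. Choosing one string from each pair gives a family $\mathcal X$ of $N=2^{2^n}$ subsets of $U$, none contained in another. For $S\subseteq\mathcal X$ and $Y\in\mathcal X$, define

$$P_S=0^k\$\prod_{X\in S}\Big(\big(\prod_{u\in X}u\#\big)\,0^k\$\Big),\qquad Q_Y=\prod_{u\in U\setminus Y}u\#\,u\$ .$$

Products denote concatenation in any fixed order.

The word $P_SQ_Y$ is a sequence of $k$-bit strings, each followed by a delimiter $\#$ or $\$$. The window of a delimiter is the string before it. Every other window contains a delimiter or is shorter than $k$. The live positions are therefore the dollar signs and the hashes that follow a string of $U\setminus Y$. They spell

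$$\$\ \prod_{X\in S}\big(\#^{|X\setminus Y|}\,\$\big)\ \ (\#\,\$)^{|U\setminus Y|}.$$

Two dollar signs are adjacent exactly when some $X\in S$ is contained in $Y$, which means $X=Y$. Such a pair does not involve the last position, because $U\setminus Y$ is nonempty. Hence

$$P_SQ_Y\in E_n\iff Y\in S .$$

If $S\ne S'$, some suffix $Q_Y$ is accepted after exactly one of $P_S$ and $P_{S'}$. An RNN for $E_n$ must therefore reach $2^N$ different states on these prefixes, so $b(R)\ge N$. This proves part 1. ∎

### 3.3 The recurrent upper bound

Fix $T$ of size $s$ with $r$ operations. On a given input, the *column* of a position is $(a,v^0,\dots,v^r)$, where $a$ is its symbol and $v^t$ is its vector after $t$ operations. The *trace* of the input is its sequence of columns. Let $\Gamma$ be the set of columns that occur on some input.

**Lemma 3.3 (Few columns).** *Each column can be written with $\mathrm{poly}(s)$ bits. Hence $|\Gamma|\le2^{\mathrm{poly}(s)}$.*

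*Proof.* The widths and $r$ are at most $s$. Every parameter has magnitude at most $2^s$, and the product $\Delta$ of their denominators is at most $2^s$. Each new coordinate is either a ReLU of an old one or an affine combination of at most $2s$ old ones. By induction, each coordinate of $v^t$ is an integer multiple of $\Delta^{-(t+1)}$ of magnitude at most $((2s+1)2^s)^{t+1}$. It therefore has $O(s^2)$ bits. ∎

Let $\alpha,\beta\in\Gamma^*$. A column $c=(a,v^0,\dots,v^r)\in\Gamma$ *fits between* $\alpha$ and $\beta$ if, for each $t\ge1$, applying operation $t$ to the level-$(t-1)$ vectors recorded in $\alpha c\beta$ produces $v^t$ at the position of $c$. Every column in $\Gamma$ has $v^0=\mathrm{emb}(a)$. So, by induction on $t$, a nonempty word over $\Gamma$ is a trace exactly when each of its columns fits between the columns before it and those after it.

The *reduction* $\rho(\alpha)$ of a word keeps only the first and last occurrence of each letter. A reduced word over $\Gamma$ has length at most $2|\Gamma|$. An occurrence that is neither first nor last stays so when the word is extended, and hence

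$$\rho(\alpha c)=\rho(\rho(\alpha)c),\qquad \rho(c\beta)=\rho(c\rho(\beta)). \tag{2}$$

**Lemma 3.4 (Reduction preserves fit).** *A column $c$ fits between $\alpha$ and $\beta$ if and only if it fits between $\rho(\alpha)$ and $\rho(\beta)$.*

*Proof.* Consider a retrieval at $c$. The score of a position depends only on its column. Its eligibility depends only on whether it lies in $\alpha$, at $c$, or in $\beta$. A selected position in $\alpha$ or $\beta$ is thus the first or last occurrence of its column in that part. It survives reduction and is still selected, since only competitors are removed. The same holds if $c$ selects itself, and an empty eligible set stays empty. Position-wise operations ignore $\alpha$ and $\beta$. ∎

**The automaton.** Define a nondeterministic finite automaton (NFA) whose states are pairs of reduced words over $\Gamma$. For all reduced $p,q$ and each column $c$ that fits between them, include the transition

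$$\big(p,\ \rho(cq)\big)\ \xrightarrow{\ \text{symbol of }c\ }\ \big(\rho(pc),\ q\big).$$

The initial states are those of the form $(\varepsilon,q)$. The final states are those of the form $(p,\varepsilon)$ where $p$ ends in a column that passes the acceptance test of $T$.

Columns $c_1,\dots,c_L$ give a path through states $(p_0,q_0),\dots,(p_L,q_L)$ exactly when, for every $i$,

$$p_i=\rho(p_{i-1}c_i),\qquad q_{i-1}=\rho(c_iq_i),\qquad c_i\text{ fits between }p_{i-1}\text{ and }q_i .$$

Suppose $p_0=q_L=\varepsilon$. By (2), the first two conditions have the unique solution $p_i=\rho(c_1\cdots c_i)$ and $q_i=\rho(c_{i+1}\cdots c_L)$. By Lemma 3.4, the third condition then says that $c_1\cdots c_L$ is a trace. Since $p_L$ ends in $c_L$, the NFA accepts exactly the inputs that $T$ accepts.

The NFA has $M\le(|\Gamma|+1)^{4|\Gamma|}\le 2^{2^{\mathrm{poly}(s)}}$ states. An RNN stores one bit per state, recording whether that state is reachable on the input read so far. Each new bit is an OR, over incoming transitions, of the old source bit AND a test of the input symbol. Acceptance is an OR over the final states. These circuits have size polynomial in $M$ and $|\Sigma|$. This proves part 2 and completes the proof of Theorem 3.2. ∎

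## 4 The polynomial and single-exponential regimes

The same tools give the other two levels of the hierarchy of Anonymous (2026). The upper bounds below are that paper's summary arguments, restated with $\rho$.

We use two standard facts. A polynomial-time algorithm has polynomial-size circuits at each input length (Sipser, 2013, Section 9.3). A UHAT can evaluate a Boolean circuit position-wise, using $\neg x=1-x$ and $x\wedge y=\mathrm{ReLU}(x+y-1)$.

### 4.1 Unmasked attention

Let $m=|\Sigma|$. The *profile* $(\sigma,\pi)$ of a word lists its distinct symbols in order of first occurrence and in order of last occurrence.

**Proposition 4.1 (Anonymous, 2026, Theorem 4.1).** *A language has an unmasked UHAT if and only if membership depends only on the profile. Such UHATs and Boolean circuits reading the profile simulate each other at polynomial cost. Each $T\in\mathsf{UHAT}_0$ has an equivalent RNN of size $\mathrm{poly}(|T|)$ with at most $2m\lceil\log_2(m+1)\rceil$ state bits.*

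*Proof.* By induction on operations, the vector at a position depends only on its symbol and the profile. Indeed, the maximizers of a score are all occurrences of some set of symbols, and $\sigma$ or $\pi$ determines which symbol wins. The last input symbol is the last entry of $\pi$. So $T$ gives the same answer on $w$, $\rho(w)$, and $\sigma\pi$, which share a profile.

Running $T$ on $\sigma\pi$ gives the profile circuit. The RNN stores $\rho(w)$ in $2m$ padded slots, updates it by (2), and runs $T$ on it. Both have polynomial size by Lemma 3.3.

Conversely, for symbols $a,b$, retrieve $[w_j=a]$ with score $[w_j\in\{a,b\}]$ under each tie rule. For $a=b$ this tells whether $a$ occurs. For distinct symbols that both occur, it gives their order in $\sigma$ and in $\pi$. A polynomial-size circuit recovers the profile from these $2m^2$ bits and evaluates the given profile circuit. ∎

### 4.2 Causal attention

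**Proposition 4.2 (Bergsträßer et al., 2026; Anonymous, 2026).** *Each $T\in\mathsf{UHAT}_C$ has an equivalent RNN of size $2^{\mathrm{poly}(|T|)}$. Some causal UHATs of size $O(n^3)$ force $b(R)\ge2^n$.*

*Proof.* Under causal masks, Lemma 3.4 lets us compute $c_i$, one operation at a time, from $w_i$ and $\rho(c_1\cdots c_{i-1})$. The RNN stores this reduced word, which has $2^{\mathrm{poly}(|T|)}$ bits. Update and readout take time polynomial in that number and $|T|$.

For the lower bound, build windows of length $n$, apply score (1) with mask $\mathsf{Past}$, and accept if $f_L>0$. For $S\subseteq\{0,1\}^n$ and $y\in\{0,1\}^n$, consider the word $\big(\prod_{u\in S}u\$\big)\,y\#\,y\#$. The first hash supplies an earlier position with the same window $y$ as the last position. So the word is accepted exactly when $y\in S$, and the $2^{2^n}$ choices of $S$ require distinct states. ∎

Together with Theorem 3.2, the upper bound shows that every causal UHAT for $E_n$ has size $2^{\Omega(n)}$.

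## 5 Conclusion

The doubly exponential gap rests on two elementary facts. A single lookup lets the suffix erase any chosen set of strings from the prefix, which gives the lower bound. A retrieval depends only on the first and last occurrences of columns on each side, which gives the upper bound. We have not revisited the average-error and retrieval-depth refinements of Anonymous (2026).

## A The addressed dictionary as a witness

Anonymous (2026) states the lower bound for the following language. A *cell* is a word $av\#$ with address $a\in\{0,1\}^n$ and payload $v\in\{0,1\}$. A *block* has one cell for each address, in increasing order. A word is *well formed* if it equals $B_1\cdots B_r\,\$\,B$ for some blocks, with $r\ge0$. It belongs to $D_n$ if also $B\in\{B_1,\dots,B_r\}$.

**Proposition A.1.** *The language $D_n$ has a UHAT of size $\mathrm{poly}(n)$ with mask sequence $\mathsf{Past}^{\,O(n)}\,\mathsf{All}\,\mathsf{Past}^{\,2}$. Every equivalent RNN has $b(R)\ge2^{2^n}$.*

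*Proof.* There are $2^{2^n}$ blocks. Prefixes listing different sets of blocks are separated by a suffix $\$B$, which gives the bit bound.

For the UHAT, use $2n+4$ shifts so that each position holds the last $2n+5$ symbols, padded with zero vectors. One causal retrieval that maximizes and copies a Boolean flag tests whether the flag holds at an earlier position. Compute $t_i=[\text{a dollar sign precedes }i]$ and $e_i=[w_1\cdots w_i\text{ ends in a cell with address }1^n]$.

**Syntax.** A word is well formed exactly when both of the following hold.

1. Every prefix ending in $\#$ is a word $y$ followed by a cell, say with address $a$. If $a\ne0^n$, then $y$ ends in a cell with address $a-1$. If $a=0^n$, then $y$, after dropping one final $\$$ if present, is empty or ends in a cell with address $1^n$.
2. The equality $e_i=t_i=1$ holds at $i=L$ and nowhere else.

Both conditions are clearly necessary. Conversely, condition 2 makes the word end in a cell with address $1^n$. Peeling cells from the right by condition 1 splits the word into blocks, each optionally preceded by one $\$$. By condition 2, the last block alone has a $\$$ somewhere before it, so the word is well formed.

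A violation of condition 1 is detected by a polynomial-size circuit on the stored symbols. Both conditions can therefore be evaluated at position $L$ with two more causal retrievals. The network rejects if either fails, so we may now assume that the word is well formed.

**Membership.** Apply the unmasked lookup (1) with windows of length $n+1$ and with $t_j$ in place of $d_j$. Only hashes are preceded by $n+1$ bits. At a hash, the lookup therefore returns 1 exactly when its cell occurs in $B$. Call a hash *bad* if the lookup returns 0. A block equals $B$ exactly when it contains no bad hash.

Next use a rightmost causal retrieval with score $[e_j=1\text{ or }j\text{ is bad}]$, copying $[e_j=0\text{ and }j\text{ is bad}]$. At a block end, the result is 1 exactly when an earlier hash of that block is bad. Flag position $i$ if $e_i=1$, $t_i=0$, $i$ is not bad, and this result is 0. The flagged positions are the ends of those blocks among $B_1,\dots,B_r$ that equal $B$. A final causal retrieval tests whether one exists. ∎

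## B A witness of linear size

**Proposition B.1.** *The language $E_n$ has a UHAT of constant width and size $O(n)$, with the same mask sequence as $T_n$. Hence UHATs of size $s$ can force $2^{2^{\Omega(s)}}$ recurrent state bits.*

*Proof.* Give the four symbols distinct digits $\delta(a)\in\{1,2,3,4\}$. Replace $z_i$ by the two numbers

$$x_i=\sum_{t=1}^{\min(k,\,i-1)}\delta(w_{i-t})\,5^{-t}\in[0,1),\qquad y_i=x_i^2 .$$

Starting from $(x,y)=(0,0)$, compute them in $k$ rounds. In each round, a position with digit $\delta$ forms the pair

$$\Big(\frac{x+\delta}{5},\ \frac{y+2\delta x+\delta^2}{25}\Big),$$

and then replaces $(x,y)$ by the pair formed by its predecessor, or by zero at position 1. Here $\delta$ and $\delta^2$ are linear in the one-hot code. Since $0\le x<1$,

$$\delta x=\sum_{a\in\Sigma}\delta(a)\,\mathrm{ReLU}\big(x+[w_i=a]-1\big).$$

Each round thus has constant size. Replace score (1) by

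$$2x_ix_j-y_j+\tfrac12\,25^{-k}d_j\;=\;x_i^2-(x_i-x_j)^2+\tfrac12\,25^{-k}d_j .$$

Different windows satisfy $|x_i-x_j|\ge5^{-k}$, so the maximizers are unchanged. The last two retrievals stay the same. The description consists of $O(n)$ pieces of constant size and one coefficient of $O(n)$ bits. ∎
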